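# Linear Last-Iterate Convergence of Warm-Started RTCFR⁺ with a Long Fixed Interval in Almost Every Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward Transformation CFR⁺ (RTCFR⁺) runs CFR⁺ on a regularized two-player zero-sum extensive-form game and replaces the reference strategy by the current strategy every $T$ iterations. Its published analysis covers a single regularized game run forever. We analyze the complete algorithm with finite $T$, for any regularization weight and for simultaneous or alternating updates. For every game tree and almost every payoff vector, a sufficiently long fixed interval gives linear last-iterate convergence to an exact Nash equilibrium, provided that the initial regrets are large enough and the initial perturbation is small enough. With the same warm start, and with the interval and perturbation chosen for the target accuracy, the last iterate reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations in every game. For zero initial regrets, we prove convergence with a long fixed interval, under a mild no-tie condition, if the equilibrium is unique or if every equilibrium strategy reaches all of its player's information sets. The main tool is a finite identification theorem for the proximal point method that needs no strict complementarity.

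## 1 Introduction

Extensive-form games (EFGs) describe sequential play under private information. In two-player zero-sum EFGs, the standard way to approximate a Nash equilibrium (NE) is Counterfactual Regret Minimization (CFR) [Zinkevich et al., 2007]. Its variant CFR⁺ [Tammelin, 2014] runs Regret Matching⁺ (RM⁺) at each information set (infoset). The guarantee of CFR⁺ concerns the average strategy, which is costly to maintain when strategies are represented approximately.

The Reward Transformation (RT) framework [Pérolat et al., 2021] avoids averaging. It penalizes distance from a reference strategy, solves the resulting game, and takes the solution as the next reference. Meng et al. [2023] show that the last iterate of CFR⁺ converges in one perturbed regularized game. Their algorithm, RTCFR⁺, spends $T$ iterations on each such game and carries its regrets to the next. It performs very well with $T=100$.

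Their theorem does not cover that algorithm. It has no rate, and the outer loop is justified only for exact solutions of the regularized games. Meng et al. set this issue aside, and Ren et al. [2025] assume that each stage ends at the exact solution. This leaves the following question:

*Does RTCFR⁺ with a fixed finite interval converge to an NE of the original game, and how fast?*

We give three answers. Here a *warm start* means that every initial regret vector has a sufficiently large norm. It requires no knowledge of an equilibrium.

1. For almost every payoff vector, a warm start, a long fixed interval and a small initial perturbation give linear convergence (Theorem 4.1). The NE need not be unique.
2. In every game, a warm start, an interval of order $\log(1/\varepsilon)$ and a perturbation polynomially small in $\varepsilon$ give accuracy $\varepsilon$ after $O(\log^2(1/\varepsilon))$ iterations (Theorem 4.2).
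3. With zero initial regrets and a mild no-tie condition, a long fixed interval gives bounded regrets and last-iterate convergence in two classes of games. These contain all matrix games and all EFGs with a unique NE (Theorem 4.3).

The constants and the required interval depend on the game.

There are two main challenges. First, the error left by a stage must be small relative to the error with which it began. We obtain this from a potential that vanishes at the regularized equilibrium. Second, CFR⁺ moves the sequence-form strategy at an infoset at a speed proportional to the player's probability of reaching it. If these probabilities became arbitrarily small without vanishing, the inner convergence rate could deteriorate from stage to stage. We prove that this never happens along the exact RT sequence. For generic payoffs, we also show that the final phase is stable under the errors caused by finite $T$.

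## 2 Preliminaries

**Extensive-form games.** We consider finite two-player zero-sum games with perfect recall. A *game tree* specifies everything except the payoffs, and its chance probabilities are positive. Let $\mathcal Z$ be the set of leaves, and let $u\in[-1,1]^{\mathcal Z}$ be the payments from player 0 to player 1. An infoset $I$ has actions $A(I)$ and parent sequence $\rho_I$. The infosets of the same player that directly follow $(I,a)$ form the set $\mathcal C(I,a)$. Sums over $I$ include both players, and $A_{\max}=\max_I|A(I)|$.

**Sequence-form strategy.** Let $\mathcal X=\mathcal X_0\times\mathcal X_1$ be the polytope of sequence-form profiles [von Stengel, 1996]. Its vertices have entries in $\{0,1\}$. A behavioral profile $\sigma$ generates $x\in\mathcal X$ through $x_I=x(\rho_I)\sigma_I$, where the empty sequence has weight 1. For a history $h$, let $x_i(h)$ be the weight of player $i$'s last sequence before $h$, and let $\pi_c(h)$ be the chance reach. Define the linear map $F=F_u$ by

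$$\langle F(x),k\rangle=\sum_{z\in\mathcal Z}\pi_c(z)u(z)\,[k_0(z)x_1(z)-x_0(z)k_1(z)].\tag{1}$$

This map is skew-symmetric. A profile $x$ is an NE exactly when it minimizes $\langle F(x),\cdot\rangle$ over $\mathcal X$. The set of NEs is $\mathcal X^*$. We call the minimizers of $\langle\ell,\cdot\rangle$ over $\mathcal X$ the *minimizers of $\ell$*. Since $\mathcal X$ is a polytope, the minimizers of any vector close enough to $\ell$ are also minimizers of $\ell$.

**Counterfactual values.** For a loss vector $\ell$, put

$$v_I(\ell,\sigma)(a)=-\ell(I,a)+\sum_{I'\in\mathcal C(I,a)}\langle v_{I'}(\ell,\sigma),\sigma_{I'}\rangle,\qquad m_I(\ell,\sigma)=v_I-\langle v_I,\sigma_I\rangle\mathbf 1 .$$

If $\sigma$ generates $x$, the regret decomposition [Meng et al., 2023, Lemma 4.3] states that

$$\langle \ell,x-y\rangle=\sum_I\langle y_I,m_I(\ell,\sigma)\rangle\qquad\text{for all }y\in\mathcal X.\tag{2}$$

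**Reward transformation.** Fix $\mu>0$. The regularized game with reference $r\in\mathcal X$ has a unique NE $y=\operatorname{prox}(r)$, characterized by being a minimizer of $F(y)+\mu(y-r)$. This is a proximal point step [Rockafellar, 1976]. There is $q\in(0,1)$ such that

$$\|y-r\|\le \operatorname{dist}(r,\mathcal X^*),\qquad \operatorname{dist}(y,\mathcal X^*)\le q\operatorname{dist}(r,\mathcal X^*).\tag{3}$$

Indeed, optimality and skew-symmetry give $\|y-x^*\|^2+\|y-r\|^2\le\|r-x^*\|^2$ for $x^*\in\mathcal X^*$. The exploitability of $y$ is at most $\mu\operatorname{diam}(\mathcal X)\|y-r\|$. It is also at least a positive constant times $\operatorname{dist}(y,\mathcal X^*)$, as in every bilinear game over polytopes [Gilpin et al., 2012; Wei et al., 2021].

**Conventions.** Unmarked norms are Euclidean. The positive constants $C,c$ may change between occurrences, and $a\lesssim b$ means $a\le Cb$. They never depend on $T$, the stage or the iteration.

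## 3 Problem Statement

RTCFR⁺ takes an interval $T$, a reference $r_1\in\mathcal X$, a perturbation $\gamma\in[0,1/A_{\max}]$ and initial regrets $\theta_I^1\ge0$. Stage $n$ consists of iterations $(n-1)T+1,\dots,nT$ and uses $\gamma_n=2^{1-n}\gamma$. Its update is

$$\begin{aligned}
\sigma_I^t&=\theta_I^t/\|\theta_I^t\|_1,&\hat\sigma_I^t&=(1-\gamma_n|A(I)|)\sigma_I^t+\gamma_n\mathbf 1,\\
v^t&=v\big(F(\hat x^t)+\mu(\hat x^t-r_n),\hat\sigma^t\big),&m_I^t&=v_I^t-\langle v_I^t,\sigma_I^t\rangle\mathbf 1,\\
\theta_I^{t+1}&=[\theta_I^t+m_I^t]^+ .
\end{aligned}\tag{4}$$

Here $\sigma_I^t$ is uniform if $\theta_I^t=0$, and $x^t,\hat x^t$ are generated by $\sigma^t,\hat\sigma^t$. The next reference $r_{n+1}$ is the $\gamma_n$-perturbed profile formed from $\theta^{nT+1}$. Under alternating updates, player 1's loss uses player 0's updated strategy. All results below hold for both update orders. Algorithm 1 of Meng et al. [2023] is the case $\theta^1=0$.

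The *ideal sequence* is $y_0=r_1$, $y_n=\operatorname{prox}(y_{n-1})$. By (3), it has a limit $\bar x\in\mathcal X^*$, and $\|y_n-\bar x\|\lesssim q^n$. Our objective is to transfer this convergence to (4). The estimates of Meng et al. do not suffice for this purpose, because their constants contain negative powers of $\gamma_n$. Further related work is discussed in Appendix A.

## 4 Last-Iterate Convergence of RTCFR⁺ with a Fixed Interval

Lemma 4.6 provides a threshold $\Theta_0$ that depends only on $\mu$ and the size of the tree. We call $\theta^1$ a *warm start* if $\|\theta_I^1\|\ge\Theta_0$ for all $I$. An example is $\theta_I^1=\Theta_0\mathbf 1$.

**Theorem 4.1** (Proof is in Appendix B.2). *Fix a game tree, $\mu>0$ and $r_1$. For Lebesgue-almost every $u$ and every warm start, there are $T_0,\gamma_0,C>0$ and $\lambda\in(0,1)$ with the following property. Whenever $T\ge T_0$ and $\gamma T\le\gamma_0$, the iterates converge to some $x^\infty\in\mathcal X^*$, and*

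$$\|\hat x^t-x^\infty\|\le C\lambda^{t/T}\qquad\text{for all }t.$$

**Theorem 4.2** (Proof is in Appendix B.1). *Fix any game, $\mu>0$, $r_1$ and a warm start. There are $C,c>0$ such that, for all $T$, $\gamma$ and $n$,*

$$\|r_n-\bar x\|\le Cq^n+C^n\big(e^{-cT}+\sqrt{\gamma T}\big).$$

*In particular, with a suitable $T=O(\log(1/\varepsilon))$ and $\gamma\le\varepsilon^{C'}$, the last iterate is within $\varepsilon$ of $\bar x$ after a suitable number $O(\log(1/\varepsilon))$ of stages.*

**Theorem 4.3** (Proof is in Appendix B.3). *Suppose that either (i) the game has a unique NE in sequence form, or (ii) $x(\rho_I)>0$ for every $x\in\mathcal X^*$ and every $I$. Fix any $\mu>0$, $\gamma$, $r_1$ and $\theta^1$, including $\theta^1=0$. Assume that every $\theta_I^t$ eventually becomes nonzero if the first stage is run indefinitely. Then there is $T_0$ such that, for every fixed $T\ge T_0$,*

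$$\sup_{t,I}\|\theta_I^t\|<\infty,\qquad \sum_t\operatorname{dist}(\hat x^t,\mathcal X^*)^2<\infty .$$

Condition (ii) holds whenever each player acts at most once. The assumption on the first stage holds if no infoset has all of its actions tied at iteration 1.

**Proof sketch of Theorems 4.1 and 4.2.** The proof has three steps. First, we show that the ideal sequence settles on one face of $\mathcal X$ in finitely many steps. Write $\ell_n=F(y_n)+\mu(y_n-y_{n-1})$.

**Lemma 4.4** (Proof is in Appendix C.1). *In every game there is $N\ge1$ such that, for all $n\ge N$, the profile $y_n$ has the same support as $\bar x$, and $\ell_n$ has the same minimizers as $F(\bar x)$.*

Thus the positive reach probabilities along the ideal sequence are bounded away from zero.

Second, we locate the unused actions that a small error could activate. A history $h$ is *reached* if $\bar x_0(h)\bar x_1(h)>0$, and an infoset is reached if it contains a reached history. A sequence is *on-path* if it is empty or its infoset is reached. A sequence $(I,a)$ is *tied* if $\bar x(\rho_I)>0=\bar x(I,a)$ and some minimizer of $F(\bar x)$ gives it positive weight.

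A *detached subtree* consists of an unreached infoset $I_0$ and all later infosets of the same player below it, where $\rho_{I_0}$ is on-path and $\bar x(\rho_{I_0})=1$. We call $\bar x$ *regular* if every tied sequence lies in a detached subtree.

**Lemma 4.5** (Proof is in Appendix C.2). *For a fixed tree, $\mu$ and $r_1$, the limit $\bar x$ is regular for almost every $u$.*

Third, we bound the progress within a stage $n$. Fix any $r\in\mathcal X$, and put $\eta=\|r_n-r\|$, $y=\operatorname{prox}(r)$ and $\ell^*=F(y)+\mu(y-r)$. Define

$$e_t=\|x^t-y\|,\quad \Gamma_t=\langle\ell^*,x^t-y\rangle,\quad g_I^t=\|\theta_I^{t+1}\|-\|\theta_I^t\|,\quad P_t=\sum_Iy(\rho_I)g_I^t,$$

$$V_I^t=\|y_I\|\,\|\theta_I^t\|-\langle y_I,\theta_I^t\rangle,\qquad H_I^t=\max_\sigma\langle v_I(\ell^*,\sigma),\sigma_I\rangle-\langle v_I(\ell^*,\sigma^t),\sigma_I^t\rangle .$$

All of these quantities are nonnegative. With $c_0=1/(2\sqrt{A_{\max}})$, let

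$$\Psi_t=\sum_IV_I^t+\frac6{c_0}\sum_Iy(\rho_I)H_I^t,\qquad b_t=\sum_{I:\ 0<\|\theta_I^{t+1}\|<\Theta_0}\frac{g_I^t}{\|\theta_I^{t+1}\|}.$$

After a warm start, $b_t=0$ for all $t$.

**Lemma 4.6** (Proof is in Appendix C.3). *There are $\Theta_0\ge1$ and $C$, depending only on $\mu$ and an upper bound on the number of sequences, such that*

$$\Psi_{t+1}\le\Psi_t-\tfrac\mu2e_t^2-\Gamma_t-P_t+C(b_t+\eta^2+\gamma_n),\tag{5}$$

$$\tfrac{c_0}2g_I^t\le H_I^t-H_I^{t+1}+C(e_t^2+P_t+b_t+\eta^2+\gamma_n)\quad\text{for every }I.\tag{6}$$

*Suppose further that all regret norms are at least $a>0$, and that those with $y(\rho_I)>0$ are at most $\Theta$, where $\Theta\ge1$. Then, with constants that may depend on $a$,*

$$e_t^2+\Gamma_t\lesssim\Psi_t\lesssim\Theta e_t.\tag{7}$$

*If every positive $y(\rho_I)$ is at least $p$, then also, with a constant depending on $p$,*

$$\Psi_t\lesssim\Theta(e_t^2+\Gamma_t).\tag{8}$$

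By Lemma 4.4, one value of $p$ serves the entire ideal sequence. Inequalities (5) and (8) then give a common linear rate for all stages, which yields Theorem 4.2. Near a regular limit, the algorithm splits into a game with a fully mixed equilibrium and detached subtrees that barely move. This yields Theorem 4.1.

**Discussions.** Theorem 4.1 uses genericity only through the regularity of $\bar x$, so it applies to every game whose limit is regular. Structured games such as poker may lie in the exceptional null set, whereas Theorem 4.2 applies to them regardless. The warm start changes the zero initialization of Meng et al. Theorem 4.3 keeps that initialization, but covers fewer games and gives no linear rate.

## 5 Conclusions

With a warm start and a small initial perturbation, a long fixed interval suffices for linear last-iterate convergence of RTCFR⁺ in almost every game. With parameters chosen for the target accuracy, the warm-started algorithm has squared-logarithmic iteration complexity in every game. We have not shown that a long fixed interval gives convergence in every game, or that Theorem 4.1 holds from zero regrets. An explicit bound on $T_0$ also remains open.

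## A Related Work

**Reward transformation.** Abe et al. [2024] analyze finite intervals for perturbed mirror descent. In the Euclidean case they obtain gap $O(\log t/\sqrt t)$ at horizon $t$, with an interval of order $\log t$. The analyses of RM-based RT by Meng et al. [2023] and Ren et al. [2025] need exact inner solutions to reach the original game.

**Last-iterate convergence.** Optimistic gradient descent with projections onto $\mathcal X$ converges linearly [Wei et al., 2021]. So does dilated optimistic multiplicative weights under uniqueness [Lee et al., 2021], and its kernelized counterpart without uniqueness [arXiv:2612.48891]. For RM-based methods, the linear rates of Cai et al. [2025] and Li and Huang [2026] concern predictive or extragradient variants in matrix games. Sullins and Kash [2026] and Nguyen et al. [2026] prove convergence of predictive variants with sublinear best-iterate rates. Zhang et al. [2025] obtain a $t^{-1/2}$ best-iterate rate for a CFR variant in EFGs with a fully mixed NE.

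**Identification.** Lu and Yang [2023] and Díaz et al. [2026] study active-set identification without strict complementarity. Our application also needs exact control of the coordinates whose probability and slack both vanish in the limit. Lemma 4.4 provides this control, using the positivity argument behind Pringsheim's theorem on power series.

**Other borrowed ideas.** The term $H_I$ plays a role similar to the best-response correction in the proof of Meng et al. Norm monotonicity and one-step improvement of RM⁺ are known [Burch et al., 2019; Zhang et al., 2025; Anagnostides et al., 2025]. Step 1 of Appendix C.2 is an affine form of the generic determinacy of equilibrium outcomes [Kreps and Wilson, 1982]. Charging errors to the growth of small norms follows the analysis of adaptive step sizes [Ward et al., 2019].

## B Proofs of the Theorems

### B.1 Proof of Theorem 4.2

By Lemma 4.4 and $y_n\to\bar x$, there is $p>0$ such that every positive $y_n(\rho_I)$ is at least $p$. In stage $n$, apply Lemma 4.6 with $r=y_{n-1}$, so that $y=y_n$. Write $\eta_n=\|r_n-y_{n-1}\|$, and note that $\eta_1=0$. At the start of the stage, $e_t\lesssim q^n+\eta_n+\gamma_n$.

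Let $n^*\le\infty$ be the first $n$ with

$$\sum_{k\le n}\big[\eta_k+T(\eta_k^2+\gamma_k)\big]>1,$$

and consider stages $n<n^*$.

We first bound the regret norms. Summing (5) over a stage gives

$$\sum_t(e_t^2+P_t)\lesssim\Psi_{\rm start}+T(\eta_n^2+\gamma_n).\tag{9}$$

By (6), (7) and (9), the largest norm grows by at most a constant factor in each of the first $N$ stages. For $n>N$, only infosets with $\bar x(\rho_I)>0$ have positive weight in $\Psi_t$. Let $S_n$ be the sum of their norms at the start of stage $n$. By (7) and (9),

$$S_{n+1}\le\big(1+C(q^n+\eta_n+\gamma_n)\big)S_n+CT(\eta_n^2+\gamma_n).$$

Hence, in all stages $n<n^*$, the norms with $y_n(\rho_I)>0$ are bounded by one constant $\Theta^*$.

Now (5) and (8) give $\Psi_{t+1}\le e^{-c}\Psi_t+C(\eta_n^2+\gamma_n)$. By (7), after $\tau\le T$ updates in stage $n$,

$$e_t^2\lesssim e^{-c\tau}(q^n+\eta_n+\gamma)+\eta_n^2+\gamma.\tag{10}$$

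Put $\omega=e^{-cT}+\gamma$. Taking $\tau=T$ gives $\eta_{n+1}^2\le C(\eta_n^2+\omega)$. Thus $\eta_n^2\le C^n\omega$ for all $n\le n^*$.

If $n^*$ is finite, its definition now forces $T\omega\ge C^{-n^*}$, for a larger $C$. Since $\mathcal X$ is bounded, a further increase of $C$ gives $\eta_n\le C^n\sqrt{T\omega}$ for every $n$. Finally, $\|r_n-\bar x\|\le\eta_n+Cq^n$, and the factor $T$ in $Te^{-cT}$ is absorbed by changing the constants. ∎

### B.2 Proof of Theorem 4.1

By Lemma 4.5, we may assume that $\bar x$ is regular.

**Step 1: splitting the game.** Call $I$ a *core* infoset if $\bar x(\rho_I)>0$ and $I$ lies in no detached subtree. Every reached infoset is a core infoset. Call a sequence at a core infoset *barred* if $\bar x$ gives it weight zero. Let $\mathcal X'$ be the face on which all barred sequences vanish. By regularity, every minimizer of $F(\bar x)$ lies in $\mathcal X'$.

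On $\mathcal X'$, the parent sequence of each detached subtree has weight 1. Therefore $\mathcal X'=\mathcal X^{\rm c}\times\mathcal X^{\rm d}$. The first factor consists of the core infosets with their unbarred actions, and the second consists of the detached subtrees.

The path to an unreached leaf contains a barred sequence, namely its first action of probability zero. By (1), only reached leaves contribute to the game on $\mathcal X'$. This game thus splits into a bilinear *core game* on $\mathcal X^{\rm c}$ and the zero game on $\mathcal X^{\rm d}$. The core part of $\bar x$ is a fully mixed NE of the core game.

**Step 2: barred actions disappear.** Under $F(\bar x)$, a barred action is strictly suboptimal at its infoset, even with the best continuation. Otherwise it would be tied. Moreover, a profile near $\bar x$ has nearly optimal value at every core infoset, since $\bar x(\rho_I)>0$ there. So there is $\delta>0$ such that $m_I^t(a)\le-c$ for every barred $(I,a)$, whenever $\gamma_n\le\delta$ and the profiles and reference used in the update are within $\delta$ of $\bar x$.

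Fix a large $N'>N$. If $T$ is large and $\gamma T$ is small, then $n^*>N'$ in Appendix B.1. By (10), all iterates of stage $N'$ are then as close to $\bar x$ as we wish. The core norms are at most $\Theta^*$, which does not depend on $N'$. For $T\ge\Theta^*/c$, all barred regrets are zero at the end of this stage.

From then on, they remain zero while the iterates stay in a smaller fixed ball $\mathcal B$ around $\bar x$. Under alternation, this also requires player 0's updated strategy to be close to $\bar x_0$. This holds because, on $\mathcal X'$, the instantaneous regrets of unbarred core actions and detached actions are $O(\|x^t-\bar x\|+\|r_n-\bar x\|+\gamma_n)$, and all norms are at least 1.

**Step 3: contraction.** Consider later iterations, for as long as the iterates stay in $\mathcal B$ and the core norms stay below $2\Theta^*$. Up to errors $O(\gamma_n)$, the instantaneous regrets are those of the two separate games in Step 1. A detached subtree does contribute to its ancestors' values. However, each ancestor has only one unbarred action, whose instantaneous regret is zero. Lemma 4.6 therefore applies to each game separately, as noted after (18). In each, take $r$ to be the unperturbed profile at the start of the stage, so that $\eta\lesssim\gamma_n$.

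In the zero game, $y=r$ and $\ell^*=0$, so $\Psi_{\rm start}=0$. By (5) and (7), the detached part moves by $O(\sqrt{T\gamma_n})$ during stage $n$.

In the core game, let $d_n$ be the distance from $r$ to the NE set. By (3), $\|y-r\|\le d_n$. If $\mathcal B$ is small, all coordinates of $y$ are bounded below by a positive constant. Then every action is optimal under $\ell^*$, so $\Gamma_t=0$. By (5), (7) and (8), after $\tau$ updates,

$$e_t^2\lesssim e^{-c\tau}d_n^2+T\gamma_n.$$

By (5), the core norms grow by $O(d_n^2+T\gamma_n)$ during the stage. Let $q_{\rm c}<1$ be the factor in (3) for the core game. Then

$$d_{n+1}\le(q_{\rm c}+Ce^{-cT})\,d_n+C\sqrt{T\gamma_n}.$$

For large $T$, it follows that $d_n+\sqrt{T\gamma_n}\lesssim\lambda^{n-N'}(d_{N'+1}+\sqrt{\gamma T})$ for a fixed $\lambda<1$.

The total displacement and the total growth of the core norms are thus $O(d_{N'+1}+\sqrt{\gamma T})$, with constants independent of $N'$. Choose $N'$ large, and then $T_0$ large and $\gamma_0$ small. By induction over iterations, the two conditions at the start of this step never fail. The displacement within stage $n$ is $O(\lambda^n)$, so the iterates converge to some $x^\infty$ at the claimed rate.

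The core part of $x^\infty$ is an NE of the core game. Hence $x^\infty$ minimizes $\langle F(x^\infty),\cdot\rangle$ over $\mathcal X'$. Since $x^\infty$ is close to $\bar x$, all minimizers of $F(x^\infty)$ over $\mathcal X$ lie in $\mathcal X'$. Therefore $x^\infty\in\mathcal X^*$. ∎

### B.3 Proof of Theorem 4.3

We need one more lemma, for stages that start far from $\mathcal X^*$. Let $s_n=x^{(n-1)T+1}$. For $n\ge2$ we have $\|r_n-s_n\|\lesssim\gamma_n$.

**Lemma B.1** (Proof is in Appendix C.4). *For all $a,\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that throughout a stage $n\ge2$ we have $\gamma_n\le\delta$, $g_I^t\le\delta$ and $a\le\|\theta_I^t\|\le\delta T$ for all $I$. Then $\|s_{n+1}-\operatorname{prox}(s_n)\|\le\varepsilon$.*

For large $T$, all norms are at least some $a>0$ after the first stage, with $a$ independent of $T$. In stage $n$, apply Lemma 4.6 with $r=s_n$. Put $D_n=\operatorname{dist}(s_n,\mathcal X^*)^2$.

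**Step 1: reach near $\mathcal X^*$.** There are $D_*,p>0$ such that $D_n\le D_*$ implies $y(\rho_I)\in\{0\}\cup[p,1]$ for all $I$. We call such a stage *near*, and any other stage *far*.

In case (ii), compactness even gives $y(\rho_I)\ge p$. In case (i), we use strict complementarity [Goldman and Tucker, 1956]: a solvable linear program has an optimal primal-dual pair in which each nonnegative variable or its complementary slack is positive. For the sequence-form program, uniqueness then implies that all minimizers of $F(\bar x)$ are supported within the support of $\bar x$. When $s_n$ is near $\bar x$, the profile $y$ is near $\bar x$ and minimizes a vector near $F(\bar x)$. So it has the same support as $\bar x$.

**Step 2: an outer recursion.** Let $B_n$ be the value of $e_t^2+\Gamma_t$ at the end of stage $n$. We use the regularized gap [Fukushima, 1992]

$$Q_n=\max_{x\in\mathcal X}\Big\{\langle F(s_n),s_n-x\rangle-\tfrac\mu2\|s_n-x\|^2\Big\}.$$

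Taking $x=y$ shows that $\frac\mu2e_t^2+\Gamma_t\le Q_n$ at the start of the stage. Since $y$ minimizes $\ell^*$, we also have $Q_{n+1}\le\Gamma_{\rm end}+\|F(s_{n+1})-\ell^*\|^2/(2\mu)$. Together with (3), this gives

$$D_{n+1}\le qD_n+CB_n,\qquad Q_{n+1}\le C(D_n+B_n).\tag{11}$$

Let $n_0=\lceil\log_2T\rceil+2$, so that $\sum_{n\ge n_0}T\gamma_n\le1$. By (16), the norms are $O(\sqrt{T\log T})$ through stage $n_0$. Consider stages $n_0,\dots,n_1$ during which all norms are at most $T^{2/3}$.

Fix a small $\beta>0$. Take $\delta$ from Lemma B.1, with $\varepsilon$ small enough that its conclusion implies $B_n\le\beta D_*$. Call a stage *bad* if some $g_I^t$ in it exceeds $\delta$. By (16), this can happen only while $\|\theta_I^{t+1}\|\lesssim1/\delta$. So there are $O(\delta^{-2})$ bad stages. Also $\sum_tb_t\lesssim1$ after the first stage, because $g_I^t/\|\theta_I^{t+1}\|\le\log(\|\theta_I^{t+1}\|/\|\theta_I^t\|)$. Hence the numbers

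$$\chi_n=\sum_{t\in\text{stage }n}b_t+T\gamma_n+\mathbf 1\{n\text{ is bad}\},\qquad n\ge n_0,$$

have a sum bounded independently of $T$.

In a near stage, (5), (7) and (8) give $B_n\lesssim T^{2/3}e^{-cT^{1/3}}Q_n+\chi_n$. In a far stage that is not bad, Lemma B.1 gives $B_n\le\beta D_n$ for large $T$. In a bad stage, $B_n\lesssim\chi_n$. Thus, for large $T$,

$$B_n\le\beta(D_n+Q_n)+C\chi_n.$$

Choose $\kappa>0$ small in terms of the constants in (11), and then choose $\beta$ small. The quantity $D_n+\kappa Q_n$ contracts by a fixed factor, up to an error $C\chi_n$. Consequently,

$$\sum_{n=n_0}^{n_1}(D_n+Q_n)\lesssim1.\tag{12}$$

In particular, there are $O(1)$ far stages. Summing (5) over the near stages also gives $\sum_te_t^2\lesssim T$ over all stages $n_0,\dots,n_1$.

**Step 3: the norms stay small.** We show that all norms at the end of stage $n_1$ are $O(\sqrt{T\log T})$.

In case (ii), let $S_n$ be one plus the sum of all norms at the start of stage $n$. In a near stage, (5) and (8) give $S_{n+1}\le(1+CQ_n)S_n+C\chi_n$. A far stage adds $O(\sqrt T)$ by (16). The bound follows from (12).

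In case (i), apply (20) with the fixed loss $F(\bar x)$ over all these stages. Its error term satisfies

$$E_t\lesssim e_t+\sqrt{D_n}+\|x^{t+1}-x^t\|+\gamma_n.$$

By (16), $\sum_{t,I}\|\sigma_I^{t+1}-\sigma_I^t\|^2\lesssim\log T$. Hence $\sum_tE_t^2\lesssim T$. The left side of (20) telescopes to $O(1)$, so Cauchy–Schwarz gives $\sum_tg_I^t\lesssim\sqrt{T\log T}$.

One more stage adds $O(\sqrt T)$ to each norm. For large $T$, the bound $T^{2/3}$ therefore extends to stage $n_1+1$, and by induction to all stages. Finally, $\operatorname{dist}(\hat x^t,\mathcal X^*)\lesssim e_t+\sqrt{D_n}+\gamma_n$, which is square-summable by Step 2. ∎

## C Proofs of Useful Lemmas

### C.1 Proof of Lemma 4.4

Let $\mathcal F$ be the face of minimizers of $F(\bar x)$, and let $K$ be the polyhedral cone generated by $\mathcal F-\bar x$. Near $\bar x$, the sets $\mathcal F$ and $\bar x+K$ agree. Let $\Pi$ be the orthogonal projection onto $L=\operatorname{span}K$, and let $K^*$ be the dual cone of $K$ in $L$. The map $M=\Pi F$ is skew-symmetric on $L$, and $\Pi F(\bar x)=0$.

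Since $\ell_n\to F(\bar x)$, all minimizers of $\ell_n$ lie in $\mathcal F$ for large $n$. One of them is $y_n$. Put $w_n=y_n-\bar x$ and $\nu_n=\Pi\ell_n$. After shifting the index, we have $w_0\in K$ and

$$w_n\in K,\qquad \nu_n\in K^*,\qquad \nu_n=Mw_n+\mu(w_n-w_{n-1})\qquad(n\ge1).$$

Let $L_0=K\cap(-K)$, and let $p_n$ be the component of $w_n$ orthogonal to $L_0$. Note that $\nu_n\perp L_0$. The cones $K\cap L_0^\perp$ and $K^*$ are pointed. So there are vectors $f,f'$ such that

$$a_n:=\langle f,p_n\rangle+\langle f',\nu_n\rangle\ge\|p_n\|+\|\nu_n\|\qquad\text{for all }n.$$

We show that $a_n=0$ for $n\ge2$.

Let $R$ be the radius of convergence of $\mathcal A(\zeta)=\sum_{n\ge1}a_n\zeta^n$. Since $w_n$ decays geometrically, $R>1$. The series $W(\zeta)=\sum_{n\ge1}w_n\zeta^n$ and $Y(\zeta)=\sum_{n\ge1}\nu_n\zeta^n$ satisfy, near zero,

$$\big(M+\mu(1-\zeta)\big)W(\zeta)=Y(\zeta)+\mu\zeta w_0.\tag{13}$$

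Both $Y$ and $\sum_np_n\zeta^n$ converge for $|\zeta|<R$. Project (13) onto $L_0$ and solve for the $L_0$-component of $W$. The compression of $M$ to $L_0$ is skew-symmetric, so this is possible except at finitely many points, all with real part 1. Thus $W$ extends meromorphically to $|\zeta|<R$, and (13) continues to hold.

Fix a real $\zeta\in(1,R)$. Every derivative $W^{(k)}(\zeta)$ lies in $K$, being the sum of an element of $L_0$ and a nonnegative combination of the $p_n$. Likewise $Y^{(k)}(\zeta)\in K^*$. For $k\ge2$, differentiating (13) gives

$$\big(M+\mu(1-\zeta)\big)W^{(k)}=Y^{(k)}+k\mu W^{(k-1)}.$$

Take the inner product of this identity with $W^{(k)}$, and that of (13) with $W$. Skew-symmetry and $\langle Y^{(k)},W^{(k)}\rangle\ge0$ yield

$$(\zeta-1)\|W^{(k)}\|\le k\|W^{(k-1)}\|\quad(k\ge2),\qquad(\zeta-1)\|W\|\le\zeta\|w_0\|.\tag{14}$$

Hence the $k$-th derivatives of $W$, $Y$ and $\mathcal A$ at $\zeta$ are $O(k!\,(\zeta-1)^{-k})$. Since $a_n\ge0$, we may interchange sums to obtain

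$$\sum_na_n(\zeta+s)^n=\sum_k\mathcal A^{(k)}(\zeta)\frac{s^k}{k!}<\infty\qquad(0\le s<\zeta-1).$$

So $R\ge2\zeta-1$ for every $\zeta\in(1,R)$, which forces $R=\infty$.

By (14), $W(\zeta)$ is bounded for real $\zeta\ge2$. By (13), $Y(\zeta)=O(\zeta)$ there, and thus $\mathcal A(\zeta)=O(\zeta)$. Its coefficients are nonnegative, so $a_n=0$ for $n\ge2$.

Vectors in $L_0$ vanish outside the support of $\bar x$. Therefore $p_n=0$ and $y_n\to\bar x$ give equality of supports for large $n$. Finally, $\nu_n=0$ means that $\langle\ell_n,\cdot\rangle$ is constant on $\mathcal F$. So the set of minimizers of $\ell_n$ is exactly $\mathcal F$. ∎

### C.2 Proof of Lemma 4.5

Let $\mathbb K$ be the countable field generated by $\mu$, the chance probabilities and the entries of $r_1$. Almost every $u$ has entries that are algebraically independent over $\mathbb K$. Fix such a $u$. A rational function over $\mathbb K$ that vanishes at $u$ then vanishes identically.

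We repeatedly use flow conservation. If $k_0,k_1$ lie in the linear spans of $\mathcal X_0,\mathcal X_1$, then

$$\pi_c(h)k_0(h)k_1(h)=\sum_{z\text{ below }h}\pi_c(z)k_0(z)k_1(z).\tag{15}$$

Let $\mathcal E$ be the affine hull of the smallest face containing $\bar x$. Write $\mathcal L=\mathcal L_0\times\mathcal L_1$ for its direction space. For a variable payoff vector $u'$, define

$$\mathcal S(u')=\{x\in\mathcal E:\ F_{u'}(x)\perp\mathcal L\}.$$

We have $\bar x\in\mathcal S(u)$. The coefficient matrix and the augmented matrix of this system both attain their maximal ranks at $u$. So $\mathcal S(u')$ is nonempty and has constant dimension for $u'$ near $u$, and the orthogonal projection $\Pi_{u'}$ onto it is rational in $u'$. This projection is unchanged when $u'$ is scaled. By (1), it depends only on the payoffs at reached leaves.

Now freeze the sequence of smallest faces containing $y_1,\dots,y_N$. Put $y_0(u')=r_1$. Let $y_n(u')$ be the point $x$ in the affine hull of the $n$-th face for which $F_{u'}(x)+\mu(x-y_{n-1}(u'))$ is orthogonal to that face. By skew-symmetry, this point exists and is unique for every $u'$. It is rational and continuous in $u'$, and $y_n(u)=y_n$.

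For $n>N$, Lemma 4.4 gives $\ell_n\perp\mathcal L$. For any direction $k$ of $\mathcal S(u)$, it follows that

$$\mu\langle y_n-y_{n-1},k\rangle=-\langle F(y_n-\bar x),k\rangle=\langle y_n-\bar x,F(k)\rangle=0.$$

Hence $\bar x=\Pi_u(y_N)$. Define

$$\bar x(u')=\Pi_{u'}(y_N(u')),\qquad x^\circ(u')=\lim_{\tau\to0}\bar x(\tau u')=\Pi_{u'}(y_N(0)).$$

**Step 1: all points of $\mathcal S(u)$ agree on on-path sequences.** Let $x\in\mathcal S(u)$, and put $k(u')=\Pi_{u'}(x)-\Pi_{u'}(\bar x)$. Let $\mathbf A_{u'}$ be the sequence-form payoff matrix. Then $\mathbf A_{u'}^\top k_0(u')\perp\mathcal L_1$ and $\mathbf A_{u'}\bar x_1(u')\perp\mathcal L_0$. In particular, $k_0(u')^\top\mathbf A_{u'}\bar x_1(u')=0$ near $u$.

Differentiate this identity at $u$ with respect to the payoff of a leaf $z$. The derivatives of $k_0$ and $\bar x_1$ lie in $\mathcal L_0$ and $\mathcal L_1$, so their contributions vanish. What remains is $k_0(z)\bar x_1(z)=0$.

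Let $h$ be a reached history in an infoset $I$ of player 0. Applying (15) at $ha$ gives $k_0(I,a)=0$. The argument for player 1 is symmetric. By rationality, the on-path coordinates of $\Pi_{u'}(x)$ are independent of $x$, identically in $u'$.

**Step 2: no on-path sequence is tied.** Suppose that $(I,a)$ is tied and that $h\in I$ is reached. Say that $I$ belongs to player 0. Some pure best response $x_0'$ has $x_0'(I,a)=1$. The equality

$$(x_0'-\bar x_0(u'))^\top\mathbf A_{u'}\bar x_1(u')=0$$

holds at $u$, and hence identically. Replace $u'$ by $\tau u'$, divide by $\tau$, and let $\tau\to0$. This gives the same equality with $x^\circ$ in place of $\bar x$.

Every leaf $z$ below $ha$ is unreached and has $x_0^\circ(z)=0$. The profile $x^\circ$ does not depend on its payoff. Differentiating in that payoff gives $x_0'(z)x_1^\circ(z)=0$. By (15), $x_1^\circ(h)=0$. But Step 1 gives $x_1^\circ(h)=\bar x_1(h)>0$, a contradiction.

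**Step 3: if $s$ is on-path and $y_N(s)=\bar x(s)>0$, then $\bar x(s)=1$.** The equality $y_N(u')(s)=\bar x(u')(s)$ holds identically. By Step 1, its right side is invariant under scaling. So it equals the constant $y_N(0)(s)$. We deduce that $k(s)=0$ for every $k\in\mathcal L$.

Let $\Lambda$ map a payoff direction $\dot u$ to the projection of $F_{\dot u}(\bar x)$ onto $\mathcal L$. Suppose that $k'\in\mathcal L$ is orthogonal to the range of $\Lambda$. By (1) and (15),

$$k_0'(h)/\bar x_0(h)=k_1'(h)/\bar x_1(h)\qquad\text{at every reached history }h.$$

Both sides are zero at the root, and each move changes at most one side. So both are zero at every reached history. By (1), $\langle F_u(k),k'\rangle=0$ for all $k\in\mathcal L$.

Consequently, for each $k\in\mathcal L$ there is $\dot u$ with $F_{\dot u}(\bar x)+F_u(k)\perp\mathcal L$. The derivative $\dot x$ of $\bar x(u')$ in the direction $\dot u$ satisfies the same relation with $\dot x$ in place of $k$. Thus $\dot x-k$ is a direction of $\mathcal S(u)$, and Step 1 gives $k(s)=\dot x(s)=0$.

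The coordinate $s$ is therefore constant on the smallest face containing $\bar x$. That face has vertices with entries in $\{0,1\}$, so $\bar x(s)=1$.

**Step 4: tied sequences are detached.** Let $(I,a)$ be tied. By Step 2, $I$ is unreached. Let $I_0$ be the first unreached infoset on that player's path to $I$. Then $s=\rho_{I_0}$ is on-path and $\bar x(s)>0$, so the opponent's reach is zero at every history of $I_0$.

Fix $n>N$ and put $d=y_n-y_{n-1}$. By Lemma 4.4, $\ell_n=\mu d$ on the subtree of $I_0$. For an infoset $I'$ in this subtree with $\bar x(\rho_{I'})>0$, let $\varphi_{I'}$ be its minimal counterfactual loss under $d$. Every action $b$ that $\bar x$ uses at $I'$ is optimal, because $y_n$ minimizes $\ell_n$. Therefore

$$\varphi_{I'}=d(I',b)+\sum_{I''\in\mathcal C(I',b)}\varphi_{I''},\qquad\sum_{b\text{ used}}d(I',b)=d(\rho_{I'}).$$

By backward induction, $\varphi_{I'}$ and each such $d(I',b)$ equal $d(\rho_{I'})$ times a positive constant. Hence $\varphi_I$ equals $d(s)$ times a positive constant.

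The vector $d$ vanishes at and below $(I,a)$, so the action $a$ has counterfactual loss zero. By the second assertion of Lemma 4.4, this action is optimal under $\ell_n$. Thus $\varphi_I=0$, and so $d(s)=0$. This holds for all $n>N$, which gives $y_N(s)=\bar x(s)$. By Step 3, $\bar x(s)=1$, and the subtree of $I_0$ is detached. ∎

### C.3 Proof of Lemma 4.6

**One RM⁺ step.** Drop the indices and write $\theta'=[\theta+m]^+$. We have $\langle\theta,m\rangle=0$, $\theta'-\theta\ge m$ and $\langle\theta',\theta'-\theta\rangle=\langle\theta',m\rangle$. Hence

$$\|\theta'-\theta\|^2\le\|\theta'\|^2-\|\theta\|^2\le2\|\theta'\|_1\langle m,\sigma'-\sigma\rangle.$$

Also $\|\theta'\|_1(\sigma'-\sigma)=\theta'-\theta-\langle\mathbf 1,\theta'-\theta\rangle\sigma$. If $\theta'=0$, nothing changes in this step. Otherwise these relations give

$$g\ge0,\qquad\|\theta'\|^2\le\|\theta\|^2+\|m\|^2,\qquad\langle m,\sigma'-\sigma\rangle\ge c_0g,\qquad\|\sigma'-\sigma\|^2\lesssim\frac{g}{\|\theta'\|}.\tag{16}$$

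Throughout the run, $\|m\|\lesssim1$.

**The geometry of $V_I$.** Let $\phi\in[0,\pi/2]$ be the angle between $y_I$ and $\sigma_I^t$. Put $\alpha_I^t=\|y_I\|(1-\cos\phi)$, with $\alpha_I^t=0$ if $y_I=0$. Then $V_I^t=\|\theta_I^t\|\alpha_I^t$.

Let $y_I^\perp$ be the component of $y_I$ orthogonal to $\sigma_I^t$. Since $x_I^t$ is parallel to $\sigma_I^t$, we have $\|y_I^\perp\|=\|y_I\|\sin\phi\le e_t$. Using $\frac12\sin^2\phi\le1-\cos\phi\le\sin^2\phi$ and $m_I^t\perp\sigma_I^t$, we obtain

$$\alpha_I^t\le\min\Big\{e_t,\frac{e_t^2}{\|y_I\|}\Big\},\qquad|\langle y_I,m_I^t\rangle|\lesssim\sqrt{\alpha_I^t},\qquad e_t^2\lesssim\sum_I\alpha_I^t.\tag{17}$$

The last bound follows by induction down the tree from

$$y_I-x_I^t=\big(y(\rho_I)-x^t(\rho_I)\big)\sigma_I^t+y_I^\perp-\langle\mathbf 1,y_I^\perp\rangle\sigma_I^t.$$

Switching to an optimal continuation at $I$ shows that $x^t(\rho_I)H_I^t\le\Gamma_t\lesssim e_t$. Moreover, $\Gamma_t$ is the sum of $H_I^t$ over the initial infosets. With (17), this proves (7). If $y(\rho_I)\ge p$, then $x^t(\rho_I)\ge p/2$ or $e_t\ge p/2$. In both cases $H_I^t\lesssim\Gamma_t+e_t^2$. With (17), this proves (8).

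**Descent.** Put $\Delta_t=\|x^{t+1}-x^t\|$. Under either update order,

$$m^t=m\big(F(x^t)+\mu(x^t-r)+\xi^t,\sigma^t\big)+O(\gamma_n),\qquad\|\xi^t\|\lesssim\eta+\Delta_t.\tag{18}$$

The proof uses only (18), the RM⁺ rule and the skew-symmetry of $F$. It therefore also covers the two games in Appendix B.2.

Let $\vartheta=\Theta_0^{-1/2}$. For the rest of this proof, constants do not depend on $\vartheta$. By (16), $\|\sigma_I^{t+1}-\sigma_I^t\|^2\lesssim\vartheta^2g_I^t+b_t$. Induction down the tree gives $\Delta_t\lesssim\sum_Ix^t(\rho_I)\|\sigma_I^{t+1}-\sigma_I^t\|$. Since $x^t(\rho_I)^2\le2y(\rho_I)+2e_t^2$ and $g_I^t\lesssim1$,

$$\Delta_t^2\lesssim\vartheta^2(P_t+e_t^2)+b_t.\tag{19}$$

Apply (2) to the subtree of $I$, comparing $\sigma^t$ with $\sigma^{t+1}$. Let $E_t=\|m^t-m(\ell^*,\sigma^t)\|$. By (16),

$$H_I^t-H_I^{t+1}\ge\sum_{I'\text{ at or below }I}w_{I'}\big(c_0g_{I'}^t-E_t\|\sigma_{I'}^{t+1}-\sigma_{I'}^t\|\big).\tag{20}$$

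Here $w_{I'}\in[0,1]$ is the player's reach from $I$ to $I'$ under $\sigma^{t+1}$, and $w_I=1$. This inequality holds with any fixed loss in place of $\ell^*$.

By (18) and (19), $E_t^2\lesssim e_t^2+P_t+b_t+\eta^2+\gamma_n$. Also

$$E_t\|\sigma_{I'}^{t+1}-\sigma_{I'}^t\|\le\vartheta E_t^2+C\vartheta g_{I'}^t+Cb_t/\vartheta.$$

For small $\vartheta$, inequality (20) thus becomes

$$H_I^t-H_I^{t+1}\ge\tfrac{c_0}2g_I^t-C(\vartheta E_t^2+b_t/\vartheta),\tag{21}$$

which proves (6).

Next, $\theta_I^{t+1}\ge\theta_I^t+m_I^t$ gives

$$V_I^{t+1}-V_I^t\le y(\rho_I)g_I^t-\langle y_I,m_I^t\rangle.\tag{22}$$

By (2), (18) and skew-symmetry,

$$\sum_I\langle y_I,m_I^t\rangle\ge\mu e_t^2+\Gamma_t-C\big(e_t(\eta+\Delta_t)+\gamma_n\big).\tag{23}$$

By (19), $e_t(\eta+\Delta_t)\lesssim\vartheta(e_t^2+P_t)+(\eta^2+b_t)/\vartheta$. Combining (21)–(23), we get

$$\Psi_{t+1}-\Psi_t\le-\mu e_t^2-\Gamma_t-2P_t+C\vartheta(e_t^2+P_t)+\frac C\vartheta(b_t+\eta^2+\gamma_n).$$

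Choosing $\Theta_0$ so that $C\vartheta\le\min\{\mu/2,1\}$ proves (5). ∎

### C.4 Proof of Lemma B.1

Suppose that the lemma fails for a sequence of stages with $\delta\to0$. Use the notation of Lemma 4.6 with $r=s_n$, and let $t$ index the final state of the stage. By (16), $\Delta_\tau=o(1)$ uniformly over its iterations $\tau$.

After passing to a subsequence, label the infosets so that their final norms satisfy $R_1\ge R_2\ge\cdots\ge a$. We prove by induction on $j$ that, for every fixed $K>0$,

$$\max\{\alpha_j^\tau:\ t-KR_j\le\tau\le t\}\to0.\tag{24}$$

These windows eventually lie inside the stage, because $R_j\le\delta T$.

Fix $K'>K$ and put $\Phi_\tau=\sum_{i\ge j}V_i^\tau$. On the window $[t-K'R_j,t]$, the induction hypothesis and (17) give $\langle y_i,m_i^\tau\rangle=o(1)$ for all $i<j$. By (17), (22) and (23),

$$\Phi_{\tau+1}\le\Phi_\tau-\mu e_\tau^2+o(1),\qquad0\le\Phi_\tau\le CR_je_\tau.$$

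Fix $\kappa>0$. While $\Phi_\tau\ge\kappa R_j$, each step decreases it by at least $c\kappa^2$. No step increases it by more than $o(1)$, and it starts at $O(R_j)$. Choose $K'$ large in terms of $K$, $\kappa$ and $a$. Then $\Phi_\tau\le2\kappa R_j$ throughout $[t-KR_j,t]$.

On this window, $\|\theta_j^\tau\|\ge(1-K\delta)R_j\ge R_j/2$. So $\alpha_j^\tau\le4\kappa$. Since $\kappa$ was arbitrary, (24) follows.

By (17) and (24), $e_t\to0$. This contradicts $e_t>\varepsilon$. ∎
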